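# The Price of a Single Predictive Distribution in Conditional Quantile Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract—Conditional quantiles can be estimated one level at a time, or read off a single predictive distribution, which keeps them from crossing. We determine what the second approach costs in worst-case pinball regret at individual levels, for finite models with responses in $[0,1]$ and a known input distribution. Suppose that each level can be estimated separately from $n$ observations with regret $r$. Then some prior has predictive quantiles with regret $O(r^{2/3})$ at every level. For small $r\le 1/n$, we construct models in which no full-support prior on the model does better, although a non-crossing estimator attains $r$. General non-crossing estimators can guarantee $O(r\log(1/r))$, which is tight for small $r\le n^{-a}$ with any fixed $a>1/2$. For $m\ge2$ prescribed levels, the best prior loses a factor of exactly $m$ in the worst case. The factor lost by non-crossing is determined, up to constants, by the dyadic splitting number of the levels.**

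Keywords: **Quantile Regression; Regret Transforms; Non-Crossing; Minimax Lower Bounds**

## I. Introduction

Users of a quantile forecast often care about different levels. One needs the median, another needs a high quantile, and neither is served by a guarantee on the average over levels. Each could fit an estimator for the level of interest, but the resulting curves may cross.

Quadrianto et al. [1] avoid this by a reduction. They compute one Bayesian predictive distribution and minimize the expected pinball loss under it at each level. Their Corollary 4 notes that the estimates cannot cross, because the predictive distribution does not depend on the level. They acknowledge a tension with Vapnik's advice to estimate the quantity of interest directly [2]. Their regret transform bound relates pinball regret to the KL error of the predictive distribution, when this distribution and the truth are both Gaussian. It does not compare the reduction with direct estimation.

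In this paper we make that comparison. Suppose that every level, taken alone, can be estimated with worst-case regret $r$. How well can one prior do at all levels? And how much of the loss is forced by non-crossing itself? We answer both questions for finite models with bounded responses and a known input distribution. No constant depends on the size of the model.

Our contributions:

– A prior with regret $O(r^{2/3})$ at every level and every parameter. The usual least favorable prior argument gives $O(\sqrt r)$.

– A matching lower bound for full-support priors on the true model, for small $r\le1/n$. In particular, regret $1/n$ can become $n^{-2/3}$ for every such prior.

– A non-crossing estimator with regret $O(r\log(1/r))$, and a matching lower bound for small $r\le n^{-a}$ with fixed $a>1/2$. This lower bound applies to the method of [1] with any likelihood, kernel or noise process.

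– The worst-case factor lost on each set $T$ of $m\ge2$ levels. It is exactly $m$ for priors on the true model. For non-crossing estimators it is of order $1+s(T)$, where $s(T)$ is the splitting number. This is bounded for the tail levels $1-2^{-j}$ and logarithmic for a uniform dyadic grid.

The lower bounds are worst-case constructions that depend on $n$. They are not claims about the Gaussian model itself.

## II. Related Work

Non-crossing can be imposed by constraints, either jointly [3] or one level after another [4]. It can also be restored by sorting. Chernozhukov et al. [5] show that sorting cannot increase the estimation error integrated over levels, and Fakoor et al. [6] give the corresponding statement for the summed pinball loss. Non-crossing is therefore free on average. We show that it is not free level by level, whatever method is used.

The closest level-wise guarantees come from omniprediction. Gibbs and Tibshirani [7] combine binary predictors for different losses into one predictor. Kim et al. [8] produce ordered quantile forecasts online that compete on all bounded proper quantile losses satisfying mild regularity conditions, and note that sorting can spoil such guarantees. Both works incur an additive error of order $n^{-1/2}$, up to logarithms. Our lower bounds concern regrets below that scale.

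Bickel and Ritov [9] study estimators that can be plugged into many functionals. Ritov et al. [10] show that one prior can serve a few losses through a composite loss, which is the argument of our Proposition 5. They also exhibit families of functionals that defeat every prior because they defeat every plug-in estimator. In our Example 1, a plug-in estimator succeeds and every prior on the model still fails.

We borrow three further ideas. Müller and Norets [11] construct priors with frequentist properties by a fixed point. The symmetry between the truth and a posterior draw is standard in the analysis of posterior sampling, e.g. [12]. The splitting number is a Horton–Strahler number, used by Bateman [13] for directional maximal operators.

## III. Quantile Estimation as a Minimax Problem

A *problem* consists of a sample size $n\ge1$, an input distribution $\mu$, and a finite family $\{F_\theta:\theta\in\Theta\}$ of conditional distribution functions on $[0,1]$. The data $\mathcal D$ are $n$ independent pairs with $x\sim\mu$ and $y\sim F_\theta(\cdot|x)$.

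An estimator is a measurable function $q(\mathcal D,x)\in[0,1]$. Its regret $R_\tau(\theta,q)$ at level $\tau\in(0,1)$ is its expected pinball loss on a new pair, minus that of the true conditional quantile. A family $(q_\tau)$ is *non-crossing* if it is nondecreasing in $\tau$. Truncating to $[0,1]$ and averaging out any randomization both preserve this property and cannot increase regret, so our lower bounds also cover unbounded and randomized estimators.

We regard $F_\theta$ as a function of $(x,y)$, and write $\nu$ for the product of $\mu$ and the uniform distribution on $[0,1]$. The expected pinball loss has derivative $F_\theta(q|x)-\tau$ at almost every $q$. This gives the familiar representation [14] $R_\tau=O_\tau+U_\tau$, where

$$
\begin{aligned}
O_\tau(\theta,q)&=\mathbf E_\theta\int (F_\theta-\tau)_+\,\mathbf 1\{y<q\}\,d\nu,\\
U_\tau(\theta,q)&=\mathbf E_\theta\int (\tau-F_\theta)_+\,\mathbf 1\{y\ge q\}\,d\nu .
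\end{aligned}\tag{1}
$$

We say that $q$ *errs* at $(x,y)$ under $\theta$ if one of these integrands is positive. An error costs $|F_\theta-\tau|$. By (1), regret is convex in $q$ and 1-Lipschitz in both $q$ and $\tau$.

**Definition 1 (Price):** A budget $r_\tau>0$ is *attainable* at level $\tau$ if some estimator has $\max_\theta R_\tau\le r_\tau$. The *price* of a class of estimators on a finite set of levels $T$ is the infimum of the constants $C$ with the following property. In every problem and for all attainable budgets $(r_\tau)_{\tau\in T}$, some member of the class has $\max_\theta R_\tau\le Cr_\tau$ at every $\tau\in T$.

A price is at least one, since budgets can be arbitrarily close to the minimax regret.

## IV. Regret Transform Bound for the Bayesian Framework

**Definition 2 (Bayes Quantile Estimator):** A *prior* is a distribution $\pi$ on $\Theta$ with full support, so that the posterior is defined under every $\theta$. A *Bayes quantile estimator* minimizes, at each level, the expected pinball loss under $\bar F=\sum_\theta\pi(\theta|\mathcal D)F_\theta$.

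This is the estimator of [1] with a correctly specified likelihood.

**Theorem 3:** There is an absolute constant $C$ such that, whenever the budget $r$ is attainable at all levels, there is a prior whose Bayes quantile estimators satisfy

$$R_\tau(\theta,q_\tau)\le C\,r^{2/3}\qquad\text{for all }\theta\text{ and }\tau .$$

For comparison, the regret of $\bar F$ integrated over levels is $\frac12\mathbf E_\theta\int(\bar F-F_\theta)^2d\nu$, and its regret at one level is at most $\mathbf E_\theta\int|\bar F-F_\theta|\,d\nu$. A prior tuned to the integrated loss thus gives order $\sqrt r$. The improvement comes from the fact that the values of $F_\theta$ can concentrate near only a few levels.

To use this, define

$$
\rho(\theta,\theta')=\sup_\tau\int |F_\theta-F_{\theta'}|\;\mathbf 1\{|F_\theta-\tau|\le 2|F_\theta-F_{\theta'}|\}\,d\nu
$$

and $\Phi_\theta(\pi)=\mathbf E_\theta\sum_{\theta'}\pi(\theta'|\mathcal D)\rho(\theta,\theta')$.

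**Lemma 4:** If $r$ is attainable at all levels, every prior satisfies $\sum_\theta\pi_\theta\Phi_\theta(\pi)\le 8400\,r^{2/3}$.

*Proof:* Draw $\theta$ from $\pi$, then $\mathcal D$ under $\theta$, then $\theta'$ from the posterior. We must bound $\mathbf E\rho(\theta,\theta')$. The pairs $(\theta,\mathcal D)$ and $(\theta',\mathcal D)$ have the same law.

Fix $\delta=2^{-j}$ with $j\ge2$. For each level $t$ in the grid $\delta\mathbb Z\cap(0,1)$, take an estimator $\hat q_t$ attaining $r$. Let $e_t(\theta,\mathcal D)$ be the $\nu$-measure of the set on which $\hat q_t$ errs under $\theta$ and $\delta\le|F_\theta-t|\le5\delta$. Put $e=\max_t e_t$.

By (1), $\mathbf E_\theta e_t\le r/\delta$. Summing over the grid gives $\mathbf E_\theta e\le r/\delta^2$.

For a second bound, note that $e_t\le w_t:=\nu\{\delta\le|F_\theta-t|\le5\delta\}$. The numbers $w_t$ do not depend on the data and sum to at most 10. At most $10/w$ of them exceed $w$, so $\mathbf E_\theta e\le w+10r/(w\delta)$ for every $w>0$. Optimizing $w$ and combining the two bounds,

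$$\delta\,\mathbf E_\theta e\le\min\{7\sqrt{r\delta},\ r/\delta\}.\tag{2}$$

Now consider a point with $3\delta<|F_\theta-F_{\theta'}|\le6\delta$. Some grid level $t$ lies between the two values, at a distance in $[\delta,5\delta]$ from each. Whatever $\hat q_t$ outputs, it errs at this point under $\theta$ or under $\theta'$. If the point contributes to the integral defining $\rho$ at level $\tau$, then $|t-\tau|\le17\delta$, which leaves at most 35 choices of $t$. For every $\tau$, such points therefore contribute at most

$$35\cdot6\delta\,\big(e(\theta,\mathcal D)+e(\theta',\mathcal D)\big).$$

These ranges of $|F_\theta-F_{\theta'}|$ cover $(0,1]$ as $\delta$ varies. Sum over $\delta$, take expectations, and use (2), splitting the sum at $\delta_0=r^{1/3}/4$. The two geometric series give

$$\mathbf E\rho\le420\big(24\sqrt{r\delta_0}+2r/\delta_0\big)=8400\,r^{2/3}.\qquad\blacksquare$$

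*Proof:* [Theorem 3] Suppose that a Bayes quantile estimator errs at a point under $\theta$, at cost $d=|F_\theta-\tau|$. Since $\bar F\le\tau$ for $y<q_\tau$ and $\bar F\ge\tau$ for $y\ge q_\tau$, we have $|\bar F-F_\theta|\ge d$. Hence $h=|F_{\theta'}-F_\theta|$ has posterior mean at least $d$, and $h\mathbf 1\{d\le 2h\}$ has posterior mean at least $d/2$. Integrating gives $R_\tau(\theta,q_\tau)\le2\Phi_\theta(\pi)$ for every $\tau$.

It remains to pass from the average in Lemma 4 to a maximum. Let $\Pi$ be the compact convex set of priors with all masses at least $1/(2|\Theta|)$. The vector $\Phi(\pi)$ is continuous on $\Pi$ by dominated convergence. By Brouwer's theorem, some $\pi^*$ equals the Euclidean projection of $\pi^*+\Phi(\pi^*)$ onto $\Pi$. This means that

$$\langle\pi,\Phi(\pi^*)\rangle\le\langle\pi^*,\Phi(\pi^*)\rangle\quad\text{for all }\pi\in\Pi .$$

Each $\theta$ has mass at least $1/2$ under some member of $\Pi$, and $\Phi\ge0$. Lemma 4 gives $\Phi_\theta(\pi^*)\le16800\,r^{2/3}$ for every $\theta$. ■

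When budgets are given at only finitely many levels, the classical composite-loss argument applies. We include it because it turns out to be exactly tight.

**Proposition 5:** The price of Bayes quantile estimators on $m$ levels is at most $m$.

*Proof:* Put $S(\theta,q)=\sum_{\tau\in T}R_\tau(\theta,q_\tau)/r_\tau$. Tuples of estimators form a convex, weakly compact set in $L^2$ of the sum of the laws of $(\mathcal D,x)$. On this set $S$ is convex and continuous, hence weakly lower semicontinuous.

Restrict priors to masses at least $\epsilon/|\Theta|$. By the minimax theorem for semicontinuous convex–concave functions on compact convex sets [15], $\sum_\theta\pi_\theta S(\theta,q)$ has a saddle point $(\pi^*,q^*)$. Its value is at most $m$. Since $q^*$ minimizes the Bayes risk, it agrees almost everywhere with a Bayes quantile estimator for $\pi^*$. Each $\theta$ can receive mass at least $1-\epsilon$, so $S(\theta,q^*)\le m/(1-\epsilon)$. Let $\epsilon\to0$. ■

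## V. Non-Crossing Quantile Estimation

We now ask only that the estimates be ordered. The answer depends on how the levels are arranged.

**Definition 6 (Splitting Number):** A *dyadic tree* of depth $L$ is a family of dyadic intervals $I_v\subseteq[0,1)$, each of the form $[i2^{-j},(i+1)2^{-j})$, indexed by binary words of length at most $L$. We require that $I_{v0}$ lie in the left half of $I_v$ and $I_{v1}$ in its right half. The *splitting number* $s(T)$ is the largest depth of a tree whose intervals all meet $T$, with $s(\emptyset)=-1$.

The splitting number is monotone under inclusion and at most $\log_2|T|$. It equals $L-1$ for the grid $\{j2^{-L}:0<j<2^L\}$. It equals 1 for $\{1-2^{-j}:1\le j\le m\}$ with $m\ge2$.

**Theorem 7:** The price of non-crossing estimators on $T$ is at most $32s(T)+8$. For equal budgets, the factor $8s(T)+2$ suffices.

The estimator takes only minima and maxima of the separate estimates. It needs no further data and no knowledge of the model. Its basic step is the following.

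**Lemma 8 (Clipping):** Suppose that a finite set $A$ of levels has non-crossing estimators with $O,U\le\alpha$. Group some further levels by the component of $(0,1)\setminus A$ containing them, and suppose that each group has non-crossing estimators with $O,U\le\beta$. Then all these levels together have non-crossing estimators, unchanged on $A$, with $O,U\le\alpha+\beta$.

*Proof:* If $t<\tau<t'$ are the neighbors of $\tau$ in $A$, clip $q_\tau$ to $[q_t,q_{t'}]$. Use 0 or 1 for a missing neighbor. The resulting family is ordered. The clipped estimate is at most $\max(q_\tau,q_t)$, and $(F_\theta-\tau)_+\le(F_\theta-t)_+$. By (1), its value of $O_\tau$ is at most $\beta+\alpha$. The bound on $U_\tau$ is symmetric. ■

*Proof:* [Theorem 7] Let all budgets equal $r$. We obtain $O,U\le(4s+1)r$ by induction on $s=s(T)$. If $s=0$, there is only one level.

Otherwise, bisect $[0,1)$ repeatedly, keeping the half whose levels have the larger splitting number, until a single level $t_0$ remains. The levels in each discarded half have splitting number at most $s-1$. Indeed, trees of depth $s$ in both halves would join into a tree of depth $s+1$.

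List the discarded halves to the right of $t_0$ that meet $T$ as $J_1<\dots<J_k$, and put $t_i=\max(T\cap J_i)$. The right endpoint of each $J_i$ is at least twice as far from $t_0$ as its left endpoint. Hence $t_j-t_0\ge2^{j-i-1}(t_i-t_0)$ for $j>i$. The ratios $\lambda_{ij}=(t_i-t_0)/(t_j-t_0)$ therefore satisfy $\sum_{j\ge i}\lambda_{ij}\le3$.

Let $q_i$ attain the budget at $t_i$, and define

$$\tilde q_i=\max\Big(q_0,\ \min_{j\ge i}q_j\Big).$$

These estimates are nondecreasing in $i$ and at least $q_0$. Since $\tilde q_i\le\max(q_0,q_i)$, we have $O_{t_i}\le2r$. If $y\ge\tilde q_i$, then $y\ge q_0$ and $y\ge q_j$ for some $j\ge i$. Convexity gives

$$(t_i-F_\theta)_+\le(t_0-F_\theta)_++\lambda_{ij}(t_j-F_\theta)_+ ,$$

and so $U_{t_i}\le r+3r$.

Treat the left of $t_0$ symmetrically. The selected levels, including $t_0$, form a set $A$ with non-crossing estimators and $O,U\le4r$. The levels in any gap of $A$ belong to a single discarded half. The induction hypothesis and Lemma 8 give $4r+(4s-3)r=(4s+1)r$.

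For unequal budgets, apply this construction to each class $\{\tau:2^{j-1}<r_\tau\le2^j\}$. Merge the classes by Lemma 8, in increasing order of $j$. A level in class $j$ ends with $O,U\le(4s+1)2^{j+1}\le4(4s+1)r_\tau$. ■

**Corollary 9:** If $r<1$ is attainable at all levels, a non-crossing estimator has regret at most $8r\lceil\log_2(1/r)\rceil$ at all levels.

*Proof:* Put $L=\lceil\log_2(1/r)\rceil$. Theorem 7 gives regret $(8L-6)r$ on the grid of mesh $2^{-L}$. Using the nearest grid level preserves order and adds at most $2^{-L}\le r$. ■

The framework of [1] also permits a likelihood other than the true one. On finite sample spaces, which include all our examples, this freedom recovers the full power of non-crossing estimators.

**Proposition 10 (Working Likelihoods):** Suppose that inputs and responses take finitely many values and that $T$ is finite. The regrets of any non-crossing estimator on $T$ can be matched, up to an arbitrarily small excess, by the predictive quantiles of some finite working model and prior.

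*Proof:* Averaging over permutations of the sample, we may assume that the estimator depends only on the vector of counts $N=(N(x,y))$. For each $N$ and $x$, choose a continuous, strictly increasing distribution function $G_N(\cdot|x)$ on $[0,1]$ whose quantiles on $T$ approximate the estimates.

The working law indexed by $N$ puts mass $\kappa e^{\beta(N(x,y)-n)}$ on each possible response $y$, and distributes the rest according to $G_N$. Give it prior mass proportional to $e^{-\beta\|N\|^2/2}$. For observed counts $N'$, its posterior mass is proportional to $e^{-\beta\|N-N'\|^2/2}$. As $\beta\to\infty$ and $\kappa\to0$, the predictive distribution converges uniformly to $G_{N'}$, and its quantiles converge as well. ■

## VI. Lower Bounds

Our examples use binary responses with side information. An observation is a triple $(x,b,z)$, where $b\in\{0,1\}$ and $\Pr_\theta(b=0|x)=\eta_\theta(x)$. The *tag* $z$ takes finitely many values and is independent of $(x,b)$ given $\theta$.

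To obtain a problem in the sense of Section III, code the tags by distinct numbers in $[0,1]$ and set $y=(1-\kappa)b+\kappa z$, with $0<\kappa<1/2$. Then $y$ determines $(b,z)$, and $F_\theta(y|x)=\eta_\theta(x)$ on $[\kappa,1-\kappa)$. By (1), regret is within $2\kappa$ of

$$\mathbf E_\theta\int\big[(\eta_\theta-\tau)_+\,q+(\tau-\eta_\theta)_+(1-q)\big]\,d\mu.\tag{3}$$

The posterior does not depend on $\kappa$. A Bayes estimate is at most $\kappa$ whenever the posterior mean of $\eta_\theta(x)$ exceeds $\tau$. We therefore compute with (3) and treat such estimates as 0. This changes each regret by at most $3\kappa$, and the theorems follow by taking $\kappa$ sufficiently small.

To *plug in* a guess $a$ for $\eta_\theta(x)$ means to output $\mathbf 1\{a<\tau\}$. This costs at most $|a-\eta_\theta(x)|$, and costs nothing unless $\tau$ lies between the two values. Finally, if $\eta_\theta$ and $\eta_{\theta'}$ take values in $[1/4,3/4]$, the corresponding laws of $(x,b)$ satisfy

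$$KL\le\chi^2\le\frac{16}{3}\int(\eta_\theta-\eta_{\theta'})^2d\mu.\tag{4}$$

### A. Bayes Quantile Estimators

**Theorem 11:** Let $r>0$ and let $k\ge2$ be an integer with $k^3\le\min\{1/(2r),\,1/(16nr^2)\}$. There is a problem with sample size $n$ in which a non-crossing estimator has regret at most $r$ at all levels, while every Bayes quantile estimator has regret at least $kr/25$ for some parameter and level.

For $r\le\min\{1/n,1/128\}$, the choice $k=\lfloor(16r)^{-1/3}\rfloor$ gives regret at least $r^{2/3}/100$. Theorem 3 is therefore sharp in this range. A polynomial gap persists for $r=n^{-a}$ with any $a>1/2$.

In the example, the data leave a short list of candidates. At each level it is safe to act as if the candidate relevant to that level were true. A posterior must instead divide its mass among the candidates, as in Bayesian multiplicity adjustment [16].

**Example 1 (Surviving Candidates)** Let $\Theta=\{1,\dots,k\}$ and let $x$ be uniform on the same set. Put $\Delta=0.99\,rk^2$ and $a_j=1/4+(j-1)\Delta$. Set $\eta_\theta(j)=a_j$ if $j=\theta$, and $\eta_\theta(j)=a_j+\Delta$ otherwise. The tag is a subset of $\Theta$ that contains $\theta$, and contains each other index independently with probability $k^{-1/n}$.

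*Proof:* [Theorem 11] The assumptions give $k\Delta\le1/2$ and $n\Delta^2/k\le1/16$. In particular, (4) applies.

Let $S$ be the intersection of the $n$ tags. It contains $\theta$, and contains each other index independently with probability $1/k$. At input $j$, plug in $a_j$ if $j\in S$ and $a_j+\Delta$ otherwise. The guess does not depend on $\tau$, so this estimator is non-crossing. It incurs a cost only if $j\in S\setminus\{\theta\}$ and $a_j<\tau<a_j+\Delta$. At most one $j$ satisfies the last condition, so the regret is at most $\Delta/k^2=0.99r$.

Now fix a prior, and let the true parameter $\theta$ be one of least prior mass. With probability $1-(1-1/k)^{k-1}\ge1/2$, the set $S$ contains another index. Let $j$ be the smallest such index. The tags have the same likelihood under $\theta$ and $j$.

Let $\Lambda$ be the likelihood ratio of $\theta$ to $j$ from the pairs $(x,b)$. By (4),

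$$\mathbf E_\theta[\Lambda\mid\text{tags}]\le\Big(1+\frac{32\Delta^2}{3k}\Big)^n\le e^{2/3}<2 .$$

By Markov's inequality, with probability at least $1/4$ such a $j$ exists and $\Lambda\le4$. On this event $\pi(\theta|\mathcal D)\le4/5$, so the posterior mean of $\eta$ at input $\theta$ is at least $a_\theta+\Delta/5$.

At level $\tau=a_\theta+\Delta/6$, the Bayes estimate at this input is then 0 and costs $\Delta/6$. The input has mass $1/k$, so the regret is at least $\Delta/(24k)>kr/25$. ■

**Theorem 12:** On every set of $m\ge2$ levels, the price of Bayes quantile estimators is exactly $m$. The lower bound holds for each sample size, with budgets attained by a non-crossing estimator.

**Example 2 (One Dissenter per Level)** Let the levels be $\tau_1<\dots<\tau_m$. Take $\Theta=\{1,\dots,m\}$ and $x$ uniform on the same set, without tags. For $0<K<m-1$ and small $\epsilon>0$, set $\eta_\theta(j)=\tau_j-K\epsilon$ if $j=\theta$, and $\eta_\theta(j)=\tau_j+\epsilon$ otherwise.

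*Proof:* [Theorem 12] Take $\epsilon$ so small that $[\tau_j-K\epsilon,\tau_j+\epsilon]$ lies in $(0,1)$ and contains no other level. At level $\tau_i$, output 1 at inputs $j<i$, output $K/(K+1)$ at input $i$, and output 0 at inputs $j>i$. This estimator is non-crossing. By (3), its regret is $r=K\epsilon/(m(K+1))$ for every parameter and each of the $m$ levels.

Every prior has some $\pi_i\le1/m$. As $\epsilon\to0$ with $n$ fixed, all likelihood ratios tend to 1 uniformly over samples. Thus, for a sufficiently small $\epsilon$ independent of the prior, $\pi(i|\mathcal D)<1/(K+1)$ for every sample. The posterior mean of $\eta(i)$ then exceeds $\tau_i$.

Under $\theta=i$, the Bayes regret at $\tau_i$ is therefore at least $K\epsilon/m=(K+1)r$. Let $K\to m-1$ and use Proposition 5. ■

### B. Non-Crossing Estimators

**Theorem 13:** The following hold for every sample size $n$.

(a) The price of non-crossing estimators on $T$ is at least $(s(T)-2)/64$.

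(b) If $r>0$ and $16nr^2\le1$, there is a problem in which $r$ is attainable at all levels, while every non-crossing estimator has, for some parameter and level, regret at least

$$\frac{r}{130}\Big\lfloor\log_{16}\frac1{nr^2}\Big\rfloor .$$

Part (a) and Theorem 7 show that the price has order $1+s(T)$. If $r\le n^{-a}$ with $a>1/2$, then $1/(nr^2)\ge r^{-(2-1/a)}$. Part (b) then matches Corollary 9 for small $r$, up to a constant depending on $a$.

The example creates one conflict at each depth of a tree. Separate estimators spread the costs of these conflicts over different levels. An ordered estimator must let them accumulate at one level.

**Example 3 (Erased Bits)** Take a dyadic tree of depth $L\ge1$. Write $c_v$ for the midpoint of $I_v$ and $\Delta_v$ for its length. The enlarged intervals $[c_v-\Delta_v,c_v+\Delta_v]$ are nested along branches. Assume that the enlarged root lies in $(0,1)$.

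Let $\Theta=\{0,1\}^L$, and choose a level $t_\theta\in I_\theta$ for each $\theta$. The inputs are the words $v$ of length $|v|<L$, with

$$\mu(v)=\epsilon\,2^{L-|v|}/\Delta_v .$$

One further input, with $\eta_\theta=1/2$, takes the remaining mass. Set

$$
\eta_\theta(v)=\begin{cases}c_v-\Delta_v&\text{if }\theta\text{ begins with }v0,\\ c_v+\Delta_v&\text{if }\theta\text{ begins with }v1,\\ c_v&\text{otherwise.}\end{cases}
$$

The tag is the word $\theta$ with independent erasures, bit $j+1$ being erased with probability $2^{(j-L)/n}$. The bit following a prefix $v$ is thus unseen in the whole sample with probability $2^{|v|-L}$.

**Lemma 14:** Suppose that $\sum_v\mu(v)\le1$, and that the laws of the $n$ pairs $(x,b)$ under any two parameters are within total variation $1/2$. Then, for the regret (3), the budget $8\epsilon$ is attainable at all levels, and every non-crossing estimator satisfies $\max_\theta R_{t_\theta}(\theta,q_{t_\theta})\ge L\epsilon/8$.

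*Proof:* Let distinct $\theta,\theta'$ have longest common prefix $v$. Their functions $\eta$ differ by $2\Delta_v$ at $v$, and by $\Delta_u$ at two inputs $u$ of each greater length. Hence

$$\int|\eta_\theta-\eta_{\theta'}|\,d\mu\le4\epsilon\,2^{L-|v|}.\tag{5}$$

Wherever they differ, both values lie in $[c_v-\Delta_v,c_v+\Delta_v]$.

*Separate estimation.* Fix $\tau$ and construct $\hat\theta$ by descending the tree. At node $v$, follow the next bit if it was seen. Otherwise go left if $\tau<c_v$, and right if not. Plug in $\eta_{\hat\theta}$.

The path leaves $\theta$ at a prefix $v$ with probability at most $2^{|v|-L}$. By (5), that prefix contributes at most $4\epsilon$ to the regret. It contributes nothing unless one of the following holds:

– $\theta$ goes left at $v$, and $\tau\in[c_v,c_v+\Delta_v]$;

– $\theta$ goes right at $v$, and $\tau\in[c_v-\Delta_v,c_v)$.

The first case requires $\tau>t_\theta$ and the second $\tau<t_\theta$, so only one of them can occur. If $\theta$ goes left at three prefixes $v,u,w$ of increasing length, then

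$$c_w+\Delta_w\le c_u+\Delta_w/2<c_u+\Delta_u/2\le c_v .$$

Thus the first case holds for at most two prefixes. The second case is symmetric, and the regret is at most $8\epsilon$.

*Ordered estimation.* As in Assouad's method, pair $\theta=v0w$ with $\theta'=v1w$. Let $q\le q'$ be the estimates at input $v$ for the levels $t_\theta<t_{\theta'}$. Both levels lie in $I_v$. By (3), input $v$ contributes at least

$$\tfrac12\mu(v)\Delta_v\big(\mathbf E_\theta[1-q]+\mathbf E_{\theta'}[q']\big)$$

to $R_{t_\theta}(\theta,q_{t_\theta})+R_{t_{\theta'}}(\theta',q_{t_{\theta'}})$.

Since $1-q+q'\ge1$, the sum of expectations is at least $\sum_{\mathcal D}\min\{\Pr_\theta(\mathcal D),\Pr_{\theta'}(\mathcal D)\}$. Tag sequences in which the differing bit is unseen have equal probabilities under both parameters, with total mass $2^{|v|-L}$. The laws of the remaining data overlap by at least $1/2$. The contribution is therefore at least $\epsilon/4$.

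There are $2^{L-1}$ pairs at each of the $L$ depths, and different depths involve different inputs. Summing and dividing by $2^L$ gives average regret at least $L\epsilon/8$. ■

*Proof:* [Theorem 13] For (a), we may assume that $s(T)\ge3$. Take a tree of depth $s(T)$ whose intervals meet $T$, and keep the subtree rooted at $I_{01}$. This interval has $I_{00}$ on its left and $I_1$ on its right. Being dyadic, it is at least its own length away from both 0 and 1.

Example 3 applies with $L=s(T)-2$ and levels $t_\theta\in T$. The informative inputs have total mass proportional to $\epsilon$, so the hypotheses of Lemma 14 hold for small $\epsilon$. The ratio of its two bounds is $L/64$.

For (b), put $L=\lfloor\log_{16}(1/(nr^2))\rfloor$ and $\epsilon=r/16$. Let $\ell$ be the power of two in $[4^L\epsilon,\,2\cdot4^L\epsilon)$. Since $4^Lr\le1$, we have $\ell<1/8$. Use the tree obtained by bisecting $[1/2,1/2+\ell)$ to depth $L$.

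All values of $\eta$ lie in $[1/4,3/4]$, and $\sum_v\mu(v)<4^L\epsilon/\ell\le1$. By (4), (5) and $|\eta_\theta-\eta_{\theta'}|\le2\ell$, the KL divergence between two laws of the $n$ pairs $(x,b)$ is at most

$$n\cdot\frac{16}3\cdot2\ell\cdot4\epsilon\,2^L\le\frac{8^Lnr^2}{3}\le\frac13 .$$

Pinsker's inequality bounds their total variation by $1/2$. Lemma 14 gives an attainable budget of $r/2$ and a non-crossing regret of at least $Lr/128>Lr/130$. ■

## VII. Conclusions and Future Research

We compared the reduction of [1] with direct estimation at each quantile level. In the setting and ranges considered, the best prior on the true model turns regret $r$ into order $r^{2/3}$ in the worst case. Allowing arbitrary non-crossing estimators improves this to order $r\log(1/r)$, and no choice of likelihood removes the logarithm. On prescribed levels, non-crossing has bounded cost exactly when the splitting number is bounded, whereas the cost of a single prior on the true model equals the number of levels.

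Two questions remain. The prior of Theorem 3 comes from a fixed point, and we have no efficient way to compute it. Our lower bounds also use discrete responses, so it would be useful to know which smoothness assumptions make a single predictive distribution optimal at every level.
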